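\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cmin}{c_{\min}}
\newcommand{\cmax}{c_{\max}}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Selection Effects in Learning the Common Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much a legal system can gain by subsidizing litigation when the cost of going to court may depend on what the court would find. We use the model of Hartline, Linna, Shan, and Tang with i.i.d.\ cases, a linear decision rule, Gaussian noise, and costs that lie in a bounded positive range and are independent of the case features. We drop their assumption that costs are independent of the noise. For every such cost distribution we determine the minimax regret, including its leading constant, as the number of cases grows. Posted subsidies do no better than compelling random cases to court, even if the dependence is arbitrarily weak. Menus of lotteries do as well as a court that sees every cost and can compel anyone. They improve on random compulsion if and only if the Lorenz curve of the costs somewhere falls below that of the $\chi^2_1$ distribution. In particular, they give no improvement when costs have a monotone hazard rate.
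\end{abstract}

\section{Introduction}

This paper studies how cheaply courts can learn the law when the cases that are cheap to litigate need not be representative. Our starting point is the model of \citet{HLST22}. Cases arrive one at a time, and each is either settled or tried. A trial imposes a private cost and reveals a noisy observation of the socially preferred award. A settlement is free and reveals nothing. The regret is the average, over $T$ cases, of squared award error plus court cost.

\citet{HLST22} show that voluntary litigation fails to learn, and that random subsidies restore learning. With awards in $[0,\alpha]$ and mean cost $\bar c$, their subsidies have regret $O(\alpha\sqrt{\bar c/T})$. They give no lower bound for algorithms that subsidize or compel. Their subsidy theorem assumes that an individual's cost is independent of the information a trial would uncover. If this holds exactly, the bound is easy to improve by subsidizing only the cheapest litigants.

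One of their reasons for intervening, however, is to control selection effects. Since \citet{PK84}, a central concern in the study of litigation has been that the willingness to go to trial is related to the merits. A body of law built from the cheapest cases may then be the wrong law. We therefore let cost and court information depend on each other in an unknown way, and ask how far the bound can be improved.

We answer this question for linear decision rules, i.i.d.\ cases, Gaussian noise of variance $\sigma^2$, and any cost distribution on a bounded positive range, with costs independent of the case features. The answer is asymptotic in $T$ with everything else fixed. It involves a constant $\Lambda$ that depends only on the features and equals $1$ when there are none. There are three main results.

\begin{itemize}
\item[(a)] With posted subsidies, the minimax regret is
\[
(2+o(1))\,\sigma\sqrt{\Lambda\bar c/T}
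\]
(Theorems~\ref{thm:posted} and~\ref{thm:upper}). Compelling randomly chosen cases achieves the same value. The lower bound holds even if cost and noise are promised to be within any fixed positive total variation distance of independent. Thus the slightest selection effect makes the $\sqrt{\bar c/T}$ rate of \citet{HLST22} tight for every cost distribution.

\item[(b)] With menus of lotteries, the minimax regret is
\[
(2+o(1))\,\sigma\sqrt{\Lambda c^*/T},
\]
where the \emph{effective cost} $c^*$ is given by an explicit variational problem (Theorems~\ref{thm:screen} and~\ref{thm:upper}). An algorithm that observes every cost for free and may compel anyone does no better. We have $(\E\sqrt c)^2\le c^*\le\frac{\pi}{2}(\E\sqrt c)^2$, both constants are sharp, and $\bar c/c^*$ can be arbitrarily large.

\item[(c)] We have $c^*=\bar c$ if and only if the costs are no more unequal, in the Lorenz order, than the square of a standard Gaussian (Theorem~\ref{thm:lorenz}). This includes all costs with a monotone hazard rate. For these, no scheme for finding cheap litigants improves on the leading constant of random compulsion.
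\end{itemize}

The threshold in (c) has a simple explanation. In the hardest instances, what a class of cases teaches the court is proportional to the mean squared deviation of its outcomes from the rule. Nature makes the cases with small deviations the cheap ones, much as the close cases are the ones tried in \citet{PK84}. It can make information exactly proportional to cost as long as costs are no more unequal than squared deviations, and squared deviations follow a scaled $\chi^2_1$ distribution.

Subsidies should not make it profitable to break the law. \citet{HLST22} express this as an ex ante deterrent constraint, which their algorithm meets when $\cmax\le(\bar c/2)^2$. Our algorithms meet it without that condition. Like theirs, they know only the range of the costs, but unlike theirs they use $T$, $\sigma$, and the feature distribution. We also show that deterrence cannot in general be strengthened to hold ex post: if costs are widely spread, learning then fails (Corollary~\ref{cor:expost}).

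\paragraph{Related Works}
The closest work is on buying data whose price is correlated with its content. \citet{RS12} and \citet{CILSZ18} design surveys that minimize worst-case variance under a budget for payments. \citet{CILSZ18} use menus of lotteries, solve a zero-sum game against the correlation, and treat regression with costs independent of the features. \citet{CZ19} remove the need to know the cost distribution. These papers fix the estimator to be a form of inverse probability weighting \citep{HT52} and optimize the mechanism for it. \citet{CZ19} ask whether learning the correlation could help. In our Gaussian model, the lower bounds cover every estimator and every adaptive mechanism. The choice of estimator matters here, since the weighted mean can lose an unbounded factor (Remark~\ref{rem:linear}).

\citet{ACHW15} buy data online with probability proportional to $1/\sqrt c$. When data is bought at cost, they match their upper bound up to a constant factor on particular hard sequences. Their posted-price mechanism is told the seller's cost after each sale, which a posted subsidy does not reveal. \citet{Arm22} proves efficiency bounds for adaptive experiments near a fixed joint distribution, using submodels that make all sampling choices equally informative per unit of cost. Our lower bounds use the same equalizing principle. The additional work is to find the worst joint distribution and to perturb it while keeping the cost distribution fixed and the noise exactly Gaussian. On the legal side, \citet{DSBC25} study a different kind of selection, in which a litigator picks cases to steer a lower court.

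\paragraph{Organization}
Section~\ref{s:model} gives the model and a lemma that converts hard instances into regret bounds. Section~\ref{s:posted} proves the lower bound for posted subsidies. Section~\ref{s:screen} defines the effective cost and proves the lower bound for algorithms that see costs. Section~\ref{s:lottery} gives algorithms that match both bounds. Section~\ref{s:value} compares the effective cost with the mean cost.

\section{Model}\label{s:model}

In this section, we state the model of \citet{HLST22} for linear rules, with selection effects added. Throughout, $Z$ is a standard Gaussian, $\phi_v$ is the density of $\mathcal N(v,1)$, $\phi=\phi_0$, and $z:(0,1)\to\R$ is the quantile function of $|Z|$. Thus $\int_0^1z=\sqrt{2/\pi}$ and $\int_0^1z^2=1$.

\paragraph{Court Information}
A case has features $x\in\R^n$ with $\|x\|\le1$, drawn from a known distribution. The last coordinate is a nonzero constant and $\Sigma=\E[xx^\top]$ is invertible. The featureless model is $n=1$ and $x=1$. The unknown decision rule is $f(x)=\beta^\top x$, with values in $[0,\alpha]$. A trial reveals $y=f(x)+\eta$ and costs $c$. The cost distribution $P$ is supported in $[\cmin,\cmax]$, where $0<\cmin\le\cmax<\infty$. It has mean $\bar c$ and quantile function $Q$. We fix $\alpha,\sigma>0$.

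\begin{definition}[Instance]
An instance is a rule $f$ together with a joint law of $(x,c,\eta)$ such that, conditionally on $x$, we have $c\sim P$ and $\eta\sim\mathcal N(0,\sigma^2)$. The dependence between $c$ and $\eta$ is unrestricted. The triples $(x_t,c_t,\eta_t)$, $t=1,\dots,T$, are i.i.d.\ from this law.
\end{definition}

\paragraph{Incentives and Selection Algorithms}
The features $x_t$ are public, and $c_t$ is the individual's only private information. Let $d_t=1$ if case $t$ is tried and $d_t=0$ otherwise. The algorithm sees $d_t$, and sees $y_t$ if $d_t=1$. It then makes an award $\hat f_t\in[0,\alpha]$, which may depend on everything it has seen.

As in \citet{HLST22}, an individual offered a subsidy $s_t\ge0$ goes to court when $c_t\le s_t+e_t$. Here $e_t\in[0,2\alpha]$ is twice the published bound on the root-mean-square error of the current rule. We consider three classes of algorithms, all of which may be randomized and adaptive.

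\begin{enumerate}
\item A \emph{posted} algorithm chooses a threshold $\tau_t\in[-\infty,\infty]$, and the case is tried if $c_t\le\tau_t$. This covers subsidies ($\tau_t=s_t+e_t$) and compulsion ($\tau_t=\infty$), and so all selection algorithms of \citet{HLST22}.
\item A \emph{menu} algorithm offers finitely many options $(A_j,s_j)$ and sees which is chosen. Under option $j$ the case is tried with probability $A_j>0$, and the subsidy $s_j$ is paid if it is tried. The individual maximizes $A_j(s_j+e_t-c_t)$ or declines for utility zero. Ties go to the larger probability of trial. A posted subsidy is a menu with one option.
\item A \emph{screening} algorithm sees $c_t$ and then chooses $d_t$ freely. It can simulate the other two classes, and any other mechanism to which individuals respond on the basis of their costs.
\end{enumerate}

Let $\hat f_t^{\,0}$ be the award that case $t$ would receive in a settlement. The \emph{ex ante deterrent constraint} requires $\E[s_t-c_t-\hat f_t^{\,0}]\le0$ at every time $t$.

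\paragraph{Regret}
The regret on an instance is
\[
R_T=\frac1T\,\E\sum_{t=1}^T\Big[(\hat f_t-f(x_t))^2+c_td_t\Big].
\]
\citet{HLST22} subtract an offline benchmark of order $1/T$, which we omit. Constants may depend on all fixed parameters, but never on $T$ or on the instance.

A \emph{design} is a bounded function $w(x)\ge0$ with $\E w(x)=1$ such that $M_w=\E[w(x)xx^\top]$ is invertible. Define
\[
\Lambda_w=\tr(\Sigma M_w^{-1}),\qquad \Lambda=\inf_w\Lambda_w .
\]
Then $0<\Lambda\le n$, and $\Lambda=1$ in the featureless model.

\paragraph{Hard Instances}
A \emph{local family} is a collection $(\mu_v)_{|v|\le\delta}$ of laws of a pair $(c,W)$ such that $c\sim P$ and $W\sim\mathcal N(v,1)$ under $\mu_v$. It generates an instance for each $\theta\in\R^n$ with $\|\theta\|\le\min\{\delta,\alpha/(2\sigma)\}$. Given $x$, draw $(c,W)\sim\mu_{\theta^\top x}$ and put
\[
f(x)=\alpha/2+\sigma\theta^\top x,\qquad y=\alpha/2+\sigma W .
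\]

Given its random seed, the past, and $x_t$, a posted or screening algorithm chooses the set $S$ of costs that go to court, and then receives feedback. We are free to enlarge this feedback, since the algorithm can ignore the addition.

\begin{definition}[Price of Information]
A local family has price $k>0$ for a class of algorithms if the following holds for every set $S$ available to the class. The (possibly enlarged) feedback has a density with respect to its law at $v=0$ that is positive and continuously differentiable in $v$. For all $|v|\le\delta$, its score has mean zero and its Fisher information is at most $\E[c\,\one\{c\in S\}]/k$.
\end{definition}

The next lemma applies the van Trees argument \citep{GL95} to the record of all cases so far.

\begin{lemma}\label{lem:price}
Suppose a local family has price $k$ for a class of algorithms. There is a constant $C$ such that, for every $T$, every algorithm in the class has
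\[
R_T\ge2\sigma\sqrt{\Lambda k/T}-C/T
\]
on some instance generated by the family. The algorithm may know $T$, $P$, and the family.
\end{lemma}

\begin{proof}
Let $\delta'=\min\{\delta,\alpha/(2\sigma)\}/\sqrt n$. Draw the coordinates of $\theta$ independently, with density proportional to $\cos^2(\pi s/(2\delta'))$ on $[-\delta',\delta']$. This prior has Fisher information $(\pi/\delta')^2I$. Expectations below include the prior. Choose $C_0$ with $C_0\Sigma\succeq((\pi/\delta')^2+\cmax/k)I$, and put
\[
B=\sum_{i=1}^T\E[c_id_i],\qquad
F=C_0\Sigma+\frac1k\sum_{i=1}^T\E[c_id_i\,x_ix_i^\top].
\]

Fix $t$ and condition on $x_t=x$. This does not change the law of $\theta$ and the earlier rounds. The joint density of $\theta$ and the record through round $t$, seed included, is the prior density times a product of feedback densities. Its logarithmic gradient $\mathbf s$ in $\theta$ is therefore the prior score plus a sum of martingale differences, one for each round. Round $i<t$ contributes at most $\E[c_id_ix_ix_i^\top]/k$ to the second moment, and round $t$ contributes at most $(\cmax/k)I$. Hence $\E[\mathbf s\mathbf s^\top]\preceq F$.

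Let $\hat v=(\hat f_t-\alpha/2)/\sigma$, which is a bounded function of the record. The prior vanishes on the boundary of its cube, so integration by parts in $\theta$ gives $\E[(\hat v-\theta^\top x)\mathbf s]=x$. Taking the inner product with $F^{-1}x$ and applying Cauchy--Schwarz gives
\[
\E[(\hat v-\theta^\top x)^2]\ge x^\top F^{-1}x .
\]
Averaging over $x$, the expected squared error in round $t$ is at least $\sigma^2\tr(\Sigma F^{-1})$.

Now $F=(C_0+B/k)M_w$, where $w(x)$ is the design proportional to $C_0+k^{-1}\sum_i\E[c_id_i\mid x_i=x]$. So the prior average of $TR_T$ is at least
\[
B+\frac{\sigma^2\Lambda kT}{B+kC_0}\ \ge\ 2\sigma\sqrt{\Lambda kT}-kC_0 .\qedhere
\]
\end{proof}

\section{Subsidized Court Appearances}\label{s:posted}

In this section, we show that posted subsidies cannot buy information for less than the mean cost. The construction places all information about the law in the most expensive cases. A subsidy that attracts any of those cases also attracts all cheaper ones, and the court cannot tell them apart.

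\begin{theorem}\label{thm:posted}
For every cost distribution $P$ and every $\eps>0$, there is a constant $C$ such that, for every $T$, every posted algorithm has
\[
R_T\ge2\sigma\sqrt{\Lambda\bar c/T}-C/T
\]
on some instance. In this instance, for every $x$, the conditional law of $(c,\eta)$ is within total variation distance $\eps$ of the product of its marginals.
\end{theorem}

\begin{remark}
Some dependence is needed. In the featureless model with independent costs, explore-then-commit with a fixed threshold $\tau$ replaces $\bar c$ by $\E[c\mid c\le\tau]$, whenever $\Pr(c\le\tau)>0$. On the other hand, dependence can defeat the subsidy sampling algorithm of \citet{HLST22}. Let $c=1$ if $\eta>0$ and $c=4$ otherwise. For large $t$ their algorithm tries a case with probability proportional to $1/\sqrt c$, so two thirds of the tried cases have $\eta>0$. The empirical mean then converges to $f+\frac\sigma3\sqrt{2/\pi}$.
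\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:posted}]
Fix $0<\gamma\le\bar c/(2\cmax)$. Choose $K$ with $\Pr(|Z|>K)<\gamma$, and let $\nu$ be the density of $Z$ conditioned on $|Z|\le K$. On $[-K,K]$ the ratio $(1-\gamma)\nu/\phi$ is a constant less than $1$. So there is $\delta>0$ such that $(1-\gamma)\nu<\phi_v$ everywhere when $|v|\le\delta$.

To define $\mu_v$, draw $U$ uniformly from $(0,1)$, set $c=Q(U)$, and give $W$ the density
\[
\nu\quad\text{if }U\le1-\gamma,
\qquad\qquad
\frac{\phi_v-(1-\gamma)\nu}{\gamma}\quad\text{if }U>1-\gamma .
\]
This is a local family. The total variation distance from $\mu_v$ to the product of its marginals is at most $\|\nu-\phi_v\|_1$. This is at most $\eps$ if we take $K$ large and then $\delta$ small.

A threshold $\tau$ sends the case to court exactly when $U\le q$, where $q=\Pr(c\le\tau)$. If $q\le1-\gamma$, the law of the feedback does not depend on $v$. Otherwise write $q=1-(1-\lambda)\gamma$ with $\lambda\in(0,1]$. The probability of settlement does not depend on $v$, and the outcome of a trial has sub-density
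\[
(1-\gamma)\nu+\lambda\big(\phi_v-(1-\gamma)\nu\big)
=\lambda\phi_v+(1-\lambda)(1-\gamma)\nu .
\]
This is positive and smooth in $v$, and its derivative in $v$ integrates to zero. The Fisher information is at most $\int(\lambda\,\partial_v\phi_v)^2/(\lambda\phi_v)=\lambda$. The expected court cost is
\[
\int_0^qQ\ \ge\ \bar c-(1-\lambda)\gamma\cmax\ \ge\ \lambda\bar c .
\]
The family therefore has price $\bar c$, and Lemma~\ref{lem:price} applies.
\end{proof}

The same family limits how far deterrence can be strengthened. Call a menu algorithm \emph{ex post deterrent} if every subsidy $s$ that it offers at time $t$ satisfies $s-c-\hat f_t^{\,0}\le0$ for all $c\in[\cmin,\cmax]$.

\begin{corollary}\label{cor:expost}
If $\Pr(c>\cmin+3\alpha)>0$, then every ex post deterrent menu algorithm has worst-case regret $\Omega(1)$.
\end{corollary}

\begin{proof}
Every subsidy satisfies $s+e_t\le\cmin+3\alpha$, so nobody with a larger cost goes to court. Use the family above with $\gamma\le\Pr(c>\cmin+3\alpha)$. No case with $U>1-\gamma$ is tried, so the record has the same law for every $\theta$. Fix an admissible $\theta\ne0$. The regrets at $\theta$ and $-\theta$ then average to at least $\sigma^2\theta^\top\Sigma\theta$.
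\end{proof}

\section{Screened Court Appearances}\label{s:screen}

In this section, we prove a lower bound for algorithms that see costs. Such an algorithm can concentrate on any group of litigants, however small. A hard instance must therefore limit the information per unit of cost at every cost level at once. The following quantity measures how well this can be done.

\begin{definition}[Effective Cost]\label{def:eff}
A number $k>0$ is feasible if there is a nonnegative $g\in L^2(0,1)$ with
\begin{equation}\label{eq:feas}
\int_u^1g\ \ge\ \int_u^1z
\qquad\text{and}\qquad
k\int_0^ug^2\ \le\ \int_0^uQ
\qquad\text{for all }u\in[0,1].
\end{equation}
The effective cost $c^*$ is the supremum of the feasible numbers.
\end{definition}

Taking $g=z$ shows that $\cmin$ is feasible. Every $k\in(0,c^*)$ is feasible. The function $g$ describes how strongly the frequency of each kind of case responds to a change in the law. The first condition says that the responses are large enough to shift a Gaussian. The second says that they can be assigned to litigants so that no cost level is too informative.

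\begin{theorem}\label{thm:screen}
For every cost distribution $P$ and every $k'\in(0,c^*)$, there is a constant $C$ such that, for every $T$, every screening algorithm has
\[
R_T\ge2\sigma\sqrt{\Lambda k'/T}-C/T
\]
on some instance.
\end{theorem}

We use the following form of a theorem of \citet{Str65}; see \citet[Section 4.A]{SS07}. Let $X$ and $Y$ be integrable, with quantile functions satisfying $\int_u^1Q_X\le\int_u^1Q_Y$ for all $u\in[0,1]$. Then they can be coupled so that $\E[Y\mid X]\ge X$.

\begin{lemma}\label{lem:couple}
If $k$ is feasible, there is a triple $(c,H,Z)$ with $c\sim P$ and $Z\sim\mathcal N(0,1)$ that has the same law as $(c,-H,-Z)$ and satisfies
\[
\E[H\mid Z]=Z,\qquad \E[H^2\mid c]\le c/k .
\]
\end{lemma}

\begin{proof}
Let $G=g(U)$ with $U$ uniform, and let $X$ have the law of $|Z|$. The integral of a quantile function over $(u,1)$ is at least the integral of the variable over any event of probability $1-u$. So the first condition in \eqref{eq:feas} lets us apply Strassen's theorem to $(X,G)$, and the second lets us apply it to $(-c,-kG^2)$. We obtain couplings with
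\[
\E[G\mid X]\ge X,\qquad \E[G^2\mid c]\le c/k .
\]
Join them by making $X$ and $c$ conditionally independent given $G$. With an independent uniform sign $\varsigma$, set
\[
Z=\varsigma X,\qquad H=\varsigma\,G\,\frac{X}{\E[G\mid X]} .
\]
Then $\E[H\mid Z]=Z$ and $|H|\le G$, and the symmetry holds by construction.
\end{proof}

Reweighting this triple by $1+vH$ shifts the Gaussian by $v$, but only to first order, and the weights may be negative. To get an exact local family, we truncate the triple and reserve a small fraction of the cases to absorb the error.

\begin{proof}[Proof of Theorem~\ref{thm:screen}]
Fix $k\in(k',c^*)$, take the triple from Lemma~\ref{lem:couple}, and let $\eps\in(0,1/2)$. Note that $\E H^2\le\bar c/k$. Choose $K\ge1$ so that the event $\mathcal E=\{|H|\le K,\ |Z|\le K\}$ satisfies
\[
\Pr(\mathcal E^c)\le\eps/4,\qquad \E[H^2\one_{\mathcal E^c}]\le\eps^2 .
\]
On $\mathcal E$, let $(H',Z')=(H,Z)$. On $\mathcal E^c$, let $H'=0$ and let $Z'$ be an independent standard Gaussian conditioned to lie in $[-1,1]$. By symmetry, $\E[H'\mid c]=0$. So for $|v|\le\eps/K$, reweighting by $1+vH'$ gives a probability law under which $c$ still has law $P$.

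Under the reweighted law, $Z'$ has density $h_0+vh_1$. Here $h_0$ is the original density of $Z'$, and $h_1(\omega)=\phi(\omega)\E[H\one_{\mathcal E}\mid Z=\omega]$. Both vanish outside $[-K,K]$. We have $|h_1|\le K\phi$, and $h_0\le(1+\eps/2)\phi$ because $\Pr(|Z|\le1)>1/2$. Define the remainder
\[
r_v=\phi_v-(1-\eps)(h_0+vh_1).
\]
Then $\int r_v=\eps$ and $r_0\ge\eps\phi/2$. Moreover $r_v\to r_0$ uniformly on $[-K,K]$ as $v\to0$, and $r_v=\phi_v$ elsewhere. Hence $r_v>0$ everywhere for small $|v|$.

Define $\mu_v$ by two branches. With probability $1-\eps$, draw $(c,H',Z')$ from the reweighted law and set $W=Z'$. With probability $\eps$, draw $c\sim P$ and, independently, draw $W$ with density $r_v/\eps$. Then $c\sim P$ and $W$ has density $\phi_v$, so this is a local family.

We next show that the second branch carries little information. Write $\dot r_v=\partial_vr_v$. Since $\E[H\mid Z]=Z$,
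\[
\dot r_0(\omega)=\omega\phi(\omega)-(1-\eps)h_1(\omega)
=\phi(\omega)\,\E\big[H(\eps\one_{\mathcal E}+\one_{\mathcal E^c})\mid Z=\omega\big].
\]
Jensen's inequality and $r_0\ge\eps\phi/2$ give
\[
\int\frac{\dot r_0^2}{r_0}
\le\frac2\eps\Big(\eps^2\,\E H^2+\E[H^2\one_{\mathcal E^c}]\Big)
\le2\eps(1+\bar c/k).
\]
The map $v\mapsto\int\dot r_v^2/r_v$ is continuous at $0$. Indeed, the integrand converges uniformly on $[-K,K]$ and equals $(\omega-v)^2\phi_v(\omega)$ elsewhere. So we can choose $\delta\le\eps/K$ such that $r_v>0$ and $\int\dot r_v^2/r_v\le3\eps(1+\bar c/k)$ for all $|v|\le\delta$.

Enlarge the feedback from a trial to include the branch and, in the first branch, the value of $H'$. Relative to $v=0$, the density of the feedback is $1$ after a settlement. After a trial it is $1+vH'$ or $r_v(W)/r_0(W)$, according to the branch. These are positive and smooth in $v$. The score has mean zero because $\E[H'\mid c]=0$ and $\int\dot r_v=0$. A settlement carries no information. Since $1+vH'\ge1-\eps$, a trial at cost $c$ carries information
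\[
(1-\eps)\,\E\Big[\frac{H'^2}{1+vH'}\,\Big|\,c\Big]+\int\frac{\dot r_v^2}{r_v}
\ \le\ c\left(\frac1k+\frac{3\eps(1+\bar c/k)}{\cmin}\right).
\]
For small $\eps$ this is at most $c/k'$. The family then has price $k'$, and Lemma~\ref{lem:price} applies.
\end{proof}

\section{Court Appearances by Lottery}\label{s:lottery}

In this section, we match both lower bounds without compelling anyone. We first take the dual of Definition~\ref{def:eff}. The multipliers of its two conditions turn out to be an estimator and a menu.

Let $a\ge0$ be a bounded nondecreasing function on $(0,1)$ that is not identically zero. Let $p>0$ be a nonincreasing function on $(0,1)$ that is bounded and bounded away from zero. Define
\[
J(a,p)=\frac{\big(\int Qp\big)\big(\int a^2/p\big)}{\big(\int az\big)^2}.
\]
All step functions below have finitely many steps.

\begin{lemma}\label{lem:dual}
We have $c^*=\inf J(a,p)$, and the infimum may be restricted to step functions.
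\end{lemma}

\begin{proof}
Suppose $(k,g)$ satisfies \eqref{eq:feas}. Almost everywhere, $a$ is a nonnegative mixture of indicators of intervals $(u,1)$, and $p$ is a nonnegative mixture of indicators of intervals $(0,u)$. Hence
\[
\Big(\int az\Big)^2\le\Big(\int ag\Big)^2
\le\int\frac{a^2}p\int pg^2
\le\frac1k\int\frac{a^2}p\int Qp .
\]
This shows $c^*\le J(a,p)$.

Now let $k>c^*$. On the cone of nonnegative $g\in L^2(0,1)$, consider the convex continuous functionals
\[
\Phi_u(g)=2\int_u^1(z-g),\qquad \Psi_u(g)=\int_0^u(g^2-Q/k).
\]
The sets $\{\Phi_u\le\zeta\}$ and $\{\Psi_u\le\zeta\}$ are weakly closed, and $\{\Psi_1\le1\}$ is weakly compact. Their intersection over all $u\in[0,1]$ and $\zeta>0$ is empty, because $k$ is not feasible. By compactness, there are $\zeta>0$ and finitely many of the functionals whose maximum exceeds $\zeta$ at every $g$.

The vectors that dominate the values of these functionals at some $g$ form a convex set. This set is disjoint from the orthant of vectors with all coordinates at most $\zeta$. A separating hyperplane gives a convex combination of the functionals that is at least $\zeta$ everywhere. That is, there are nonnegative step functions $a$ and $p_0$, nondecreasing and nonincreasing respectively, with
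\[
2\int a(z-g)+\int p_0(g^2-Q/k)\ge\zeta\qquad\text{for all }g\ge0 .
\]
Replacing $p_0$ by $p=p_0+\zeta k/(2\bar c)$ lowers the left side by at most $\zeta/2$. Substituting $g=a/p$ then gives
\[
2\int az-\int\frac{a^2}p\ >\ \frac1k\int Qp .
\]
In particular $a\ne0$. The left side is at most $(\int az)^2/\int(a^2/p)$, so $J(a,p)<k$.
\end{proof}

A \emph{plan} consists of a score $\psi$ and an allocation $A$. The score is an odd nondecreasing step function with $\E[Z\psi(Z)]=1$. The allocation is given by cutoffs $\cmin\le b_1<\dots<b_\ell=\cmax$ and probabilities $1\ge A_1>\dots>A_\ell>0$. It sets $A(c)=A_j$ for the first $j$ with $c\le b_j$. The cost and the variance of a plan are
\[
\Gamma=\E[cA(c)],\qquad V=\int_0^1\frac{\psi(z(u))^2}{A(Q(u))}\,du .
\]
By the rearrangement inequality, $V$ is the maximum of $\E[\psi(Z)^2/A(c)]$ over all couplings of $c\sim P$ with $Z$.

\begin{lemma}\label{lem:plan}
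The infimum of $\Gamma V$ over plans is at most $c^*$. The infimum over plans with $A\equiv1$ is $\bar c$.
\end{lemma}

\begin{proof}
If $A\equiv1$, then $\Gamma=\bar c$ and $V=\E[\psi(Z)^2]\ge1$. Step functions that approximate the identity make $V$ tend to $1$. This proves the second claim.

For the first, take step functions $(a,p)$, scaled so that $\int az=1$ and $p\le1$. Set $\psi(\pm z(u))=\pm a(u)$ and $A(c)=\E[p(U)\mid Q(U)=c]$, with $U$ uniform. Then $\Gamma=\int Qp$. We can take $A$ to be a nonincreasing step function, since only finitely many level sets of $Q$ contain a jump of $p$.

Any coupling of $c$ with $Z$ extends to a uniform $U$ that satisfies $Q(U)=c$ and is conditionally independent of $Z$ given $c$. Jensen's inequality and the rearrangement inequality give
\[
\E\frac{\psi(Z)^2}{A(c)}\le\E\frac{\psi(Z)^2}{p(U)}\le\int\frac{a^2}p .
\]
So $\Gamma V\le J(a,p)$.

It remains to make $A$ left-continuous, as a plan requires. At each point $b$ where it is not, lower $A$ to $A(b)$ on $(b-\gamma,b)$. This does not increase $\Gamma$. It increases $V$ by at most a constant times the probability of these intervals, which tends to $0$ with $\gamma$. Lemma~\ref{lem:dual} completes the proof.
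\end{proof}

\paragraph{Algorithm}
Fix a design $w$ and a plan. Following the payment formula of \citet{Mye81}, define
\[
\tau_j=b_j+\frac1{A_j}\int_{b_j}^{\cmax}A(c)\,dc\ \in\ [\cmin,\cmax].
\]
When $e_t<\cmin$, nobody goes to court without a subsidy, and the \emph{menu of the plan} has the options $(A_j,\tau_j-e_t)$. For an individual with cost $c$, the utility of option $j$ exceeds that of option $j+1$ by $(A_j-A_{j+1})(b_j-c)$, and option $\ell$ has nonnegative utility. So the individual chooses probability $A(c)$, and the algorithm learns this number.

The algorithm \emph{marks} case $t$ with probability $\kappa w(x_t)$, where $\kappa=\cmin/(\cmax\|w\|_\infty)$. Unmarked cases get no subsidy and are not used for estimation. All awards are clipped to $[0,\alpha]$. There are three phases.

\begin{enumerate}
\item Offer the subsidy $\cmax$ to the first $m=\lceil T^{1/3}\rceil$ marked cases, making arbitrary awards meanwhile. From these cases compute $\beta_1=M_w^{-1}\frac1m\sum_ix_iy_i$.
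\item Offer the menu to the next $N=\lceil\sigma\sqrt{\Lambda_wVT/\Gamma}\,\rceil$ marked cases, awarding $\beta_1^\top x_t$ meanwhile. From these cases compute the weighted one-step estimate \citep[cf.][]{Bic75}
\[
\beta_2=\beta_1+\frac\sigma N\,M_w^{-1}\sum_ix_i\,\xi_i,
\qquad
\xi_i=\frac{d_i}{A(c_i)}\,\psi\Big(\frac{y_i-\beta_1^\top x_i}\sigma\Big).
\]
\item Offer no further subsidies, and award $\beta_2^\top x_t$.
\end{enumerate}

The published error bound is $\alpha$ in phase 1 and a large constant times $T^{-1/6}$ afterwards. The proof below shows that this bound is valid. For large $T$ we then have $e_t<\cmin$ after phase 1, as the menu requires. For smaller $T$ the algorithm offers no subsidies.

\begin{theorem}\label{thm:upper}
Suppose $T$, $\sigma$, $\alpha$, $\cmin$, $\cmax$, and the feature distribution are given, but $P$ is not. There are a menu algorithm and a posted algorithm that, for every $P$ and uniformly over instances, have regret at most
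\[
(2+o(1))\,\sigma\sqrt{\Lambda c^*/T}
\qquad\text{and}\qquad
(2+o(1))\,\sigma\sqrt{\Lambda\bar c/T},
\]
respectively. Neither uses compulsion, and both satisfy the ex ante deterrent constraint.
\end{theorem}

\begin{proof}
We first analyze a fixed design and plan, with $\Gamma$ and $V$ known. Imagine that cases keep arriving after time $T$, so that $\beta_1$ and $\beta_2$ are always defined. Each case is marked with probability $\kappa$. The marked cases are i.i.d.\ and independent of their arrival times. Their features are reweighted by $w$, and the law of $(c,\eta)$ given $x$ is unchanged.

Every marked case in phase 1 is tried. So $\beta_1$ is an average of $m$ i.i.d.\ vectors with mean $\beta$ and bounded fourth moments. Writing $D=\|\beta_1-\beta\|$, we get $\E D^4=O(T^{-2/3})$.

Condition on $\beta_1$ and on the features $x_i$ of a marked case in phase 2. Put $\Delta=(\beta-\beta_1)^\top x_i/\sigma$ and $Z=\eta_i/\sigma$. The lottery is independent of $Z$ given $c_i$, so
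\[
\E\,\xi_i=\int\psi\,\phi_\Delta=\Delta+O(\Delta^2),
\qquad
\E\,\xi_i^2=\E\frac{\psi(Z+\Delta)^2}{A(c_i)}\le V+O(|\Delta|).
\]
The first estimate holds because $\int\psi\phi_\Delta$ has value $0$ and derivative $1$ at $\Delta=0$, and has bounded second derivative. The second holds because $\psi$ and $1/A$ are bounded, and $\psi(Z+\Delta)\ne\psi(Z)$ with probability $O(|\Delta|)$. Averaging over $x_i$ gives
\[
\E[\beta_2\mid\beta_1]=\beta+O(D^2),
\qquad
\mathrm{Cov}(\beta_2\mid\beta_1)\preceq\frac{\sigma^2(V+O(D))}N\,M_w^{-1}.
\]
Since $N$ is of order $\sqrt T$ and $\E D=O(T^{-1/6})$,
\[
\E\big[(\beta_2-\beta)^\top\Sigma(\beta_2-\beta)\big]\le\frac{\sigma^2\Lambda_wV}N+O(T^{-2/3}).
\]
In particular, both estimates meet the published error bound.

Phase 1 lasts $m/\kappa$ rounds in expectation, so its loss is $O(T^{1/3})$, including any voluntary trials. Phase 2 has expected court costs $N\Gamma$ and expected total squared error at most $(N/\kappa)\E D^2=O(T^{1/6})$. Phase 3 has no trials. Therefore
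\begin{equation}\label{eq:total}
TR_T\le N\Gamma+\frac{\sigma^2\Lambda_wVT}N+O(T^{1/3})
=2\sigma\sqrt{\Lambda_w\Gamma V\,T}+O(T^{1/3}).
\end{equation}
The constants are uniform over $P$ supported in $[\cmin,\cmax]$.

We now remove the knowledge of $P$. Fix a finite list of plans. For each plan, $\Gamma$ and $V$ lie in known positive ranges. They are Lipschitz functions of the numbers $\Pr(c\le b_j)$ and $\int_{\cmin}^{b_j}\Pr(c\le s)\,ds$. Between phases 1 and 2, estimate each such number from $m$ further marked cases, by posting the threshold $b_j$ or a uniform threshold in $[\cmin,b_j]$. This gives estimates of $\Gamma$ and $V$ with mean error $O(m^{-1/2})$, which we clip to their ranges. Use the plan with the smallest estimated $\Gamma V$, and compute $N$ from the estimates. The added loss is $O(m+\sqrt{T/m})=O(T^{1/3})$. So \eqref{eq:total} holds for the best plan in the list.

Next, enumerate the plans whose probabilities, cutoffs below $\cmax$, and score (before normalization) are described by rational numbers. For every $P$, these approximate $\Gamma$ and $V$ of any plan, by moving its cutoffs slightly to the right. Choose designs $w_L$ with $\Lambda_{w_L}\to\Lambda$. Run the algorithm with $w_L$ and the first $L$ plans. Let $L=L(T)$ tend to infinity slowly enough that $e_t<\cmin$ after phase 1 and that the remainder in \eqref{eq:total} is $o(\sqrt T)$. This choice does not depend on $P$. Lemma~\ref{lem:plan} gives the first bound. Restricting the list to plans with $A\equiv1$ gives a posted algorithm and the second bound.

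Finally, no subsidy exceeds $\cmax$, and a case is marked with probability at most $\cmin/\cmax$. So the expected subsidy is at most $\cmin\le c_t$, even conditionally on the past, $x_t$, and $c_t$. Awards are nonnegative, so the deterrent constraint holds.
\end{proof}

With $A\equiv1$, every marked case in phases 1 and 2 is tried. Compelling these cases has the same effect as subsidizing them. This is the sense in which random compulsion is asymptotically optimal among posted algorithms.

\section{The Value of Screening}\label{s:value}

In this section, we determine when menus improve on random compulsion, and by how much. The Lorenz curve of the costs is $u\mapsto\int_0^uQ/\bar c$. The Lorenz curve of the $\chi^2_1$ distribution is $u\mapsto\int_0^uz^2$. We say that $P$ has a monotone hazard rate if $s\mapsto\Pr(c>s)$ is log-concave. This holds for every log-concave density, including uniform and truncated Gaussian densities.

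\begin{theorem}\label{thm:lorenz}
The effective cost has the following properties.
\begin{enumerate}
\item[(i)] $c^*\le\bar c$, with equality if and only if
\begin{equation}\label{eq:lorenz}
\frac1{\bar c}\int_0^uQ\ \ge\ \int_0^uz^2\qquad\text{for all }u\in[0,1].
\end{equation}
\item[(ii)] Condition \eqref{eq:lorenz} holds whenever $P$ has a monotone hazard rate.
\item[(iii)] $(\E\sqrt c)^2\le c^*\le\frac\pi2(\E\sqrt c)^2$. Over all cost distributions and cost ranges, neither constant can be improved, and $\bar c/c^*$ is unbounded.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $(k,g)$ satisfy \eqref{eq:feas}. Since $z$ is nonnegative and increasing, the first condition gives $\int gz\ge\int z^2=1$. So $\int g^2\ge1+\int(g-z)^2$. The second condition at $u=1$ then gives
\[
k\Big(1+\int(g-z)^2\Big)\le\bar c .
\]
Hence $c^*\le\bar c$. If \eqref{eq:lorenz} holds, then $(\bar c,z)$ satisfies \eqref{eq:feas}, so $c^*=\bar c$. Conversely, if $c^*=\bar c$, take feasible pairs $(k_i,g_i)$ with $k_i\to\bar c$. The last display forces $g_i\to z$ in $L^2$. Passing to the limit in $k_i\int_0^ug_i^2\le\int_0^uQ$ gives \eqref{eq:lorenz}.

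(ii) Condition \eqref{eq:lorenz} is equivalent to $\E\,\varphi(c/\bar c)\le\E\,\varphi(Z^2)$ for all convex $\varphi$ \citep[Section 3.A]{SS07}. A nonnegative variable with a monotone hazard rate is dominated in this convex order by the exponential variable with the same mean \citep{BP75}. The exponential variable with mean $1$ has the law of $(Z_1^2+Z_2^2)/2$ for independent standard Gaussians $Z_1,Z_2$. By Jensen's inequality, it is in turn dominated by $Z^2$.

(iii) We use Lemma~\ref{lem:dual}. Taking $a=1$ and $p=Q^{-1/2}$ gives $J=\frac\pi2(\E\sqrt c)^2$. For any $(a,p)$, both $a^2$ and $1/p$ are nondecreasing. Chebyshev's integral inequality and Cauchy--Schwarz give
\[
\int\frac{a^2}p\ \ge\ \int a^2\int\frac1p\ \ge\ \Big(\int az\Big)^2\int\frac1p .
\]
So $J\ge\int Qp\int(1/p)\ge(\E\sqrt c)^2$. By (i), equality holds for a constant cost.

For the remaining claims, let $c=1$ with probability $\rho$ and $c=\rho^3$ otherwise, and let $\rho\to0$. Then $\E\sqrt c=(1+o(1))\rho$ and $\bar c\ge\rho$, so $\bar c/c^*\to\infty$. Put
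\[
g=\Big(z+\frac{\sqrt{2/\pi}}\rho\Big)\one_{(1-\rho,1)},
\qquad
k=\Big(\frac1{\sqrt\rho}+\frac{\sqrt{2/\pi}}\rho\Big)^{-2}.
\]
The first condition in \eqref{eq:feas} holds because $g\ge z$ on $(1-\rho,1)$ and $\int_{1-\rho}^1g\ge\int_0^1z$. By Minkowski's inequality, the average of $g^2$ over $(1-\rho,1)$ is at most $1/k$. On that interval $g$ is increasing and $Q=1$, so the second condition holds too. Thus $c^*\ge k=(1-o(1))\frac\pi2\rho^2$.
\end{proof}

\begin{remark}\label{rem:linear}
The choice $a=1$, $p=Q^{-1/2}$ combines the $1/\sqrt c$ sampling rule of \citet{HLST22} with the sign score, which is the score of the median. So their rule is within a factor $\sqrt{\pi/2}$ of the optimal leading constant, provided it is offered as a menu and paired with this score. No sampling rule gives the weighted mean such a guarantee. The mean corresponds to $a=z$, and in the two-point example above
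\[
\int Qp\int\frac{z^2}p\ \ge\ \Big(\int z\sqrt Q\Big)^2\ \ge\ \rho^2\,\big(z(1-\rho)\big)^2
\]
for every $p$. This exceeds $c^*$ by a factor that tends to infinity as $\rho\to0$.
\end{remark}

\section{Conclusion}

In this paper, we found the asymptotic minimax regret of learning a linear rule from i.i.d.\ court cases when litigation costs may depend on the Gaussian noise in the outcome. A posted subsidy buys information at the mean cost, as random compulsion does. A menu of lotteries buys it at the effective cost $c^*$, and a court that sees every cost cannot pay less. The two prices agree exactly when costs are no more unequal than $\chi^2_1$. In that regime, paying the full costs of a random sample of litigants is asymptotically optimal.

Our analysis assumes that costs are independent of the case features, and our algorithms use the number of cases and the feature distribution. We have not determined the optimal constants without these assumptions. Another open direction is to treat heavy-tailed costs, where posted subsidies and menus may differ in the rate of learning as well as in the constant.

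\end{document}
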